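# Minimax Rates for Linearly Constrained Bandits with Known Reward Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bernoulli multi-armed bandits in which a success on arm $i$ pays a known value $r_i$, and the average success probability must reach a threshold $\eta$. Saxena, Gonzalez and Jaldén (2020) bounded the regret and the violation of Thompson sampling for this problem, and asked for a composite criterion with optimal lower bounds. We determine the minimax value of the larger of the expected regret and the expected violation, up to a factor depending only on $\eta$. For $N$ arms, $T\ge N$ rounds and arbitrary reward values, it is $\sqrt{T(N+H)}$, where $H$ is an explicit logarithmic potential of the reward values. Evenly spaced values give $\sqrt{NT}+\sqrt{T\log T}$, which improves on the known $O(\sqrt{NT\log T})$ guarantees.

We also find the exact constant. For fixed values that are not all equal, the minimax value is asymptotic to $\sqrt{m\,\eta(1-\eta)\,T\log T}$, where $m$ is the largest multiplicity of a non-minimal reward value. Finally, taking positive parts before expectations changes the rate, by a factor that can be of order $\sqrt N$.

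## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly plays one of $N$ arms and observes only the outcome of that arm. Without constraints, the smallest worst-case regret over $T$ rounds has order $\sqrt{NT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

Saxena, Gonzalez and Jaldén (2020), henceforth SGJ, consider a constrained MAB with a special structure. A single Bernoulli event drives both the reward and the constraint, and the value of that event is known for every arm. They give two applications.

**Weblink selection:** The revenue per click is known, click probabilities are unknown, and the overall click rate must stay above a target. Many links may pay almost the same amount.

**Wireless rate selection:** The available data rates are known, delivery probabilities are unknown, and enough packets must be delivered. The rates are typically well separated.

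For their algorithm LinConTS, SGJ state regret and violation bounds made up of an instance-dependent $\log T$ term, a term of at most $18\sqrt{2T\log2}$, and a remainder. They leave a composite criterion and optimal lower bounds as further work.

In this paper, we settle the minimax form of that question. Theorem 1 shows that the answer is governed by how tightly the reward values cluster. Theorem 2 gives the exact leading constant for any number of arms. For two arms with different values, where the logarithmic term of SGJ is absent, the minimax value is $(1+o(1))\sqrt{\eta(1-\eta)T\log T}$. No policy therefore satisfies their bounds with a remainder that is uniform over instances. Theorem 3 shows that two versions of the metrics, which SGJ use interchangeably, have different minimax rates.

*Proof technique:* Wrongly abandoning an arm that just meets the constraint can cost linear regret. The usual remedy tests every arm with polynomially small error probability, which costs a logarithm per arm. We show that much weaker tests suffice once an arm of higher value has turned out to be nearly feasible. Such an arm forces the dual variable of the underlying linear program (LP) to be large. A slight relaxation of the constraint then earns enough extra reward to pay, in expectation, for occasional mistakes. Arm $j$ can be protected in this way by arm $k$ to an extent proportional to $r_k-r_j$. Adding up the logarithms of the resulting error probabilities gives the potential, and a change of measure shows that this sum is also necessary.

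## 2 Problem Formulation

Fix $T\ge N\ge2$, a threshold $\eta\in(0,1)$, and reward values $1\ge r_1\ge\dots\ge r_N>0$, all known to the agent. In round $t$, a policy chooses a probability vector $x_t$ from its past observations and internal randomness. It plays $i(t)\sim x_t$ and observes $c_t\sim\mathrm{Bern}(\mu_{i(t)})$. The means $\mu\in[0,1]^N$ are unknown. We write $T_i$ for the number of plays of arm $i$, and set
$$v=\eta(1-\eta),\qquad \rho_0=\sqrt{N/T},\qquad D_k=r_k-r_N .$$

*Stationary optimal policy:* The benchmark is the LP value
$$r^*=\max\Big\{\sum_i x_ir_i\mu_i:\ \sum_ix_i\mu_i\ge\eta,\ \sum_ix_i=1,\ x\ge0\Big\}.\tag{1}$$

*Assumptions:* We assume only feasibility, $\max_i\mu_i\ge\eta$, and suprema over $\mu$ range over such instances. SGJ also assume that (1) is strictly feasible, has a unique solution, and has an infeasible reward-maximizing arm. Theorem 2 is unchanged on that smaller class (Appendix B).

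*Regret and violation:* Let
$$R_T=Tr^*-\sum_{t,i}x_{i,t}r_i\mu_i,\qquad V_T=T\eta-\sum_{t,i}x_{i,t}\mu_i .$$
For a policy, put $\mathcal R=\sup_\mu[\mathbb ER_T]_+$ and $\mathcal V=\sup_\mu[\mathbb EV_T]_+$. The composite minimax value and its pathwise counterpart are
$$\mathcal M_T=\inf_{\text{policies}}\max\{\mathcal R,\mathcal V\},\qquad 
\widetilde{\mathcal M}_T=\inf_{\text{policies}}\sup_\mu\max\big\{\mathbb E[R_T]_+,\ \mathbb E[V_T]_+\big\}.$$
In $\widetilde{\mathcal M}_T$, the positive part is taken before the expectation. SGJ write the two forms as equal and use the first in their proofs. Jensen's inequality gives only $\mathcal M_T\le\widetilde{\mathcal M}_T$.

*Logarithmic potential:* For $\rho>0$ and $k\le j$, define
$$h_\rho(k,j)=\log\frac{r_k-r_N+\rho}{r_k-r_j+\rho}\ \ge 0,\qquad H(\rho)=\max_k\sum_{j=k}^N h_\rho(k,j).$$
The potential is large when many values lie just below some $r_k$, relative to the distance from $r_k$ to $r_N$.

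Throughout, $c_\eta$ and $C_\eta$ are positive constants depending only on $\eta$, and $\asymp$ denotes equality up to such constants.

## 3 Algorithm and Finite-Time Analysis

### 3.1 ScreenLP

Our algorithm has two kinds of rounds. An *LP round* follows an optimistic version of (1) with a relaxed threshold. A *screening round* plays the highest-valued arm that has not yet been dismissed as infeasible. Dismissed arms remain available in LP rounds.

Each arm has an infinite i.i.d. sequence of outcomes reserved for LP rounds. Let $\hat\mu_i(n)$ be the mean of the first $n$. For a parameter $\Lambda\ge0$, we use the MOSS-type index
$$U_i(0)=1,\qquad U_i(n)=\hat\mu_i(n)+\sqrt{\frac1n\log_+\frac{e^\Lambda T}{Nn}},$$
where $\log_+y=\max\{\log y,0\}$.

> **Algorithm 1: ScreenLP**
>
> **Input:** slack $\epsilon>0$, parameter $\Lambda$, and a dismissal rule.
>
> **Initialize:** $a=\eta-\epsilon$ and $J=1$.
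>
> For $t=1,\dots,T$:
>
> 1. Set $u_i=U_i(n)$, where $n$ counts the earlier LP rounds that played arm $i$.
> 2. Maximize $\sum_ix_ir_iu_i$ over probability vectors with $\sum_ix_iu_i\ge\min\{a,\max_iu_i\}$. Call the value $F_t$.
> 3. If $r_J>r_N$ and $ar_J>F_t$, play arm $J$ (screening round). If the rule now dismisses it, increase $J$ by one.
> 4. Otherwise, let $x_t$ be a maximizer from step 2 and play $i(t)\sim x_t$ (LP round).

The *nominal value* $W_t$ is $ar_J$ in a screening round and $F_t$ in an LP round. The arm with the largest index is always feasible in step 2, so
$$W_t\ge F_t\ge r_N\max_iu_i\ge0.\tag{2}$$
In particular, no screening occurs if $a\le0$.

### 3.2 Regret and Violation Bounds

**Theorem 1.** *Let $\rho\ge\rho_0$.*

*(a) ScreenLP with the rule of Definition 2 satisfies*
$$\mathcal R\le\rho T+32\sqrt{T(N+H(\rho))},\qquad \mathcal V\le32\sqrt{T(N+H(\rho))}.$$

*(b) Every policy with $\mathcal R\le\rho T$ satisfies $\mathcal V\ge c_\eta\sqrt{T(N+H(\rho))}$.*

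*(c) The minimax value satisfies $\mathcal M_T\asymp\sqrt{T(N+H(\rho_0))}$.*

**Theorem 2.** *Fix $N$, $\eta$ and reward values with $r_1>r_N$. Let $m$ be the largest number of arms that share one value exceeding $r_N$. As $T\to\infty$,*
$$\mathcal M_T=(1+o(1))\sqrt{m\,\eta(1-\eta)\,T\log T}.$$
*Moreover, for each $\beta\in(1/2,1)$,*
$$\inf\{\mathcal V:\mathcal R\le T^\beta\}=(1+o(1))\sqrt{2(1-\beta)\,m\,\eta(1-\eta)\,T\log T}.$$

**Theorem 3.** *For all $T\ge N\ge2$ and all reward values,*
$$\widetilde{\mathcal M}_T\asymp\sqrt{NT\log\big(2+(r_1-r_N)\sqrt{T/N}\big)}.$$

We prove Theorem 1 in the rest of this section. Theorems 2 and 3 use the same tools and are proved in Appendices B and C.

### 3.3 LP Perturbation Analysis

*The relaxed problem:* Consider (1) with the threshold $a$ in place of $\eta$, and call its value $f$. It has an optimal solution $x'$ supported on at most two arms. Let $p$, the *pivot*, be a supporting arm with the largest mean, and put $g=\mu_p-a\ge0$.

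By LP duality, there are $\lambda\ge0$ and $\nu$ such that $f=\nu-\lambda a$ and $(r_i+\lambda)\mu_i\le\nu$ for all $i$, with equality on the support of $x'$. We use three consequences:
$$r^*\le f-\lambda\epsilon,\qquad f\le ar_p+(1+\lambda)g,\tag{3}$$
$$a(r_i-r_p)\le(1+\lambda)\big([a-\mu_i]_++g\big)\quad\text{for all }i.\tag{4}$$
The first follows from $r^*\le\nu-\lambda\eta$, and the second from $f=ar_p+(r_p+\lambda)g$. For (4), rearrange $(r_i+\lambda)\mu_i\le(r_p+\lambda)(a+g)$ into
$$a(r_i-r_p)\le(r_i+\lambda)(a-\mu_i)+(r_p+\lambda)g.$$

Thus a nearly feasible arm of higher value forces either a large $\lambda$ or a large margin $g$. In the first case, the relaxation is profitable. In the second, the pivot is unlikely to fail a test.

*Index errors:* Let $Z_i=\sup_{n\ge0}[\mu_i-U_i(n)]_+$, and let $Z$ be the maximum of $Z_i$ over the support of $x'$. Let $E$ be the event that the pivot is dismissed during the $T$ rounds.

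**Lemma 1.** *In every round,*
$$W_t\ge f-(1+\lambda)Z-aD_p\mathbf 1_E.$$

*Proof.* Suppose first that $Z\le g$. There is a probability vector $y$ on the support of $x'$ with
$$\sum_iy_i\mu_i\ge a+Z,\qquad \sum_iy_ir_i\mu_i\ge f-\lambda Z.$$
Indeed, take $y=x'$ if it satisfies the first inequality. Otherwise, move mass to $p$ until that inequality becomes an equality, at which point the reward is $\nu-\lambda(a+Z)$. Since $u_i\ge\mu_i-Z$ on the support, $y$ is feasible in step 2, and $F_t\ge f-(1+\lambda)Z$.

Now suppose that $Z>g$. By (2) and (3),
$$W_t\ge r_N(\mu_p-Z)\ge ar_N-(Z-g)\ge f-(1+\lambda)Z-aD_p.$$
This suffices if $E$ occurs, if $D_p=0$, or if $a\le0$. In the remaining case, $J\le p$ throughout, so $r_J\ge r_p>r_N$. Step 3 and (3) then give $W_t\ge ar_p\ge f-(1+\lambda)Z$. ∎

### 3.4 Arm Selection Bounds

The costs of optimism and of screening are
$$G=\sum_{\text{LP rounds }t}\ \sum_ix_{i,t}[u_{i,t}-\mu_i]_+,\qquad C=\sum_{\text{screening rounds }t}[a-\mu_{i(t)}]_+,$$
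where $u_{i,t}$ is the index in round $t$. Write $Q=\mathbb EC$. On every sample path, and for any arm $i$ with $\mu_i\ge a$,
$$R_T\le\sum_t(r^*-W_t)+G+C,\qquad V_T\le T(\epsilon+Z_i)+G+C.\tag{5}$$
The first inequality uses that reward values are at most one. The second holds because the threshold in step 2 is at least $a-Z_i$.

**Lemma 2.** *For any arms $i,j$ and any $z>0$,*
$$\Pr(\max\{Z_i,Z_j\}>z)\le \frac{8e^{-\Lambda}\rho_0^2}{z^2},\qquad \mathbb E\max\{Z_i,Z_j\}\le6\rho_0.$$
*Moreover, $\mathbb EG\le(6+2\sqrt\Lambda)\sqrt{NT}$.*

*Proof.* These are standard estimates for the MOSS index. The details are in Appendix A. ∎

The next lemma states what a dismissal rule has to achieve.

**Lemma 3.** *Let $\Lambda=0$ and $\epsilon\ge12\rho_0$. If*
$$aD_p\Pr(E)\le\rho+(1+\lambda)\epsilon/2,\tag{6}$$
*then $\mathbb ER_T\le\rho T+2\epsilon T+Q$ and $\mathbb EV_T\le2\epsilon T+Q$.*

*Proof.* Lemma 2 gives $\mathbb EZ\le\epsilon/2$ and $\mathbb EG\le\epsilon T/2$. By (3), Lemma 1 and (6),
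$$\mathbb E(r^*-W_t)\le-\lambda\epsilon+\frac{(1+\lambda)\epsilon}2+\rho+\frac{(1+\lambda)\epsilon}2=\rho+\epsilon.$$
Substitute this into (5), with $i=p$. ∎

The dual variable cancels in this calculation, so it need not be bounded or known.

**Definition 1:** A *test* follows arm $J$ through successive screening rounds. It uses a positive nondecreasing boundary $\phi$, chosen when the test starts. Let $Y_n$ be the sum of $a-c_t$ over its first $n$ rounds. The arm is dismissed as soon as $Y_n\ge\phi(n)$. A test may also be abandoned before that happens. The *linear test* with parameters $(\delta,L)$ has
$$\phi(n)=\frac{\delta n}2+\frac L{4\delta}.$$

**Lemma 4.** *(i) If a test of a fixed arm $j$ lasts $\tau$ rounds, with $\tau=0$ if it never starts, its contribution to $Q$ is at most $\mathbb E[(\phi(\tau)+1)\mathbf 1_{\tau>0}]$.*

*(ii) Given the history at its start, a linear test of the pivot with $L\ge1$ dismisses it with probability at most $e^{-L}\delta/(\delta+g)$.*

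*Proof.* Whether a round belongs to the test is determined before its outcome is seen. Hence $(a-\mu_j)\mathbb E\tau=\mathbb EY_\tau$. The increments of $Y$ are at most one, so $Y_\tau\le(\phi(\tau)+1)\mathbf 1_{\tau>0}$. This proves (i).

For (ii), the increments have mean $-g$. By Hoeffding's lemma, $\exp(\theta(Y_n-\delta n/2))$ is a supermartingale for $\theta=4\delta+8g$. Ville's inequality bounds the dismissal probability by
$$e^{-\theta L/(4\delta)}=e^{-L}e^{-2gL/\delta}\le e^{-L}\frac\delta{\delta+g}.\qquad∎$$

To find nearly feasible arms without knowing their means, we screen at successively finer scales.

**Definition 2:** Put $M=N+H(\rho)$, $\epsilon=12\sqrt{M/T}$ and $\Lambda=0$. A rule is needed only if $a>0$, and then $\epsilon<1$. Let
$$\bar s=\lceil\log_2(1/\epsilon)\rceil,\qquad\delta_s=2^s\epsilon,\qquad b_s=2s+4.$$
Divide the screening rounds into epochs $s=\bar s,\bar s-1,\dots,0$, in this order. Epoch $s\ge1$ lasts $n_s=\lceil Mb_s/\delta_s^2\rceil$ screening rounds, unless the horizon ends first. Epoch $0$ contains all remaining screening rounds, and we set $n_0=T$.

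At the start of epoch $s$, abandon any running test, and call the current value of $J$ the *anchor* $k(s)$. During the epoch, screen arm $j$ with the linear test whose parameters are
$$\big(\delta_s,\ h_\rho(k(s),j)+b_s\big).$$

**Lemma 5.** *This rule satisfies (6) and $Q\le8\sqrt{MT}$.*

*Proof.* Both claims are trivial if $a\le0$, so assume $a>0$. Note that $1\le\delta_{\bar s}<2$.

*Screening cost.* Let $Q_s$ be the contribution of epoch $s$ to $Q$. Only arms $j\ge k(s)$ are tested in this epoch, each at most once. By Lemma 4(i),
$$Q_s\le\frac{\delta_sn_s}2+\frac{H(\rho)+Nb_s}{4\delta_s}+N\le\frac{\delta_sn_s}2+\frac{Mb_s}{\delta_s},$$
where we used $b_s\ge4$ and $\delta_s<2$. For $s\ge1$ we have $Mb_s/\delta_s^2\le n_s\le2Mb_s/\delta_s^2$, and therefore
$$Q_s\le\tfrac32\delta_sn_s,\qquad Q_s\le2Mb_s/\delta_s.\tag{7}$$
Since $\sum_{s\ge0}b_s2^{-s}=12$, we obtain $Q\le\epsilon T/2+24M/\epsilon=8\sqrt{MT}$.

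*Quality of the anchors.* Let $\Gamma_s=\min_{i\le k(s)}[a-\mu_i]_+$ if epoch $s$ starts, and $\Gamma_s=0$ otherwise. If an epoch $s<\bar s$ starts, the preceding epoch has completed $n_{s+1}$ rounds, all on arms $i\le k(s)$. Thus $n_{s+1}\mathbb E\Gamma_s\le Q_{s+1}$, and (7) gives
$$\mathbb E\Gamma_s\le3\delta_s.\tag{8}$$
This also holds for $s=\bar s$, because $\Gamma_{\bar s}\le1$.

*Dismissal of the pivot.* The pivot can be dismissed in epoch $s$ only if that epoch starts with $k(s)\le p$. Apply (4) to an arm $i\le k(s)$ attaining $\Gamma_s$. Since $r_i\ge r_{k(s)}$,
$$a(r_{k(s)}-r_p)\le(1+\lambda)(\Gamma_s+g).$$
Let $\pi_s$ be the probability of dismissing the pivot in epoch $s$, given the history at the start of the epoch. Lemma 4(ii) and $D_p\le D_{k(s)}+\rho$ give
$$aD_p\pi_s\le e^{-b_s}\frac{\delta_s}{\delta_s+g}\,a\,(r_{k(s)}-r_p+\rho)\le e^{-b_s}\big(\rho+(1+\lambda)(\Gamma_s+\delta_s)\big).$$
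Taking expectations and using (8),
$$aD_p\Pr(E)\le\sum_{s\ge0}e^{-2s-4}\big(\rho+4(1+\lambda)2^s\epsilon\big)\le\rho+8e^{-4}(1+\lambda)\epsilon.$$
As $8e^{-4}<1/2$, this proves (6). ∎

### 3.5 Proof of Regret and Violation Bounds

**Proof of Theorem 1(a):** Combine Lemmas 3 and 5, noting that $2\epsilon T=24\sqrt{MT}$. ∎

For the lower bounds, let $d$ be the Bernoulli Kullback–Leibler divergence. We use the inequality of Garivier, Ménard and Stoltz (2019). For any $[0,1]$-valued function $X$ of the history and the internal randomness, it states that
$$\sum_i\mathbb E_\mu[T_i]\,d(\mu_i,\mu_i')\ge d(\mathbb E_\mu X,\mathbb E_{\mu'}X).\tag{9}$$
We also use the elementary bounds
$$2(y-z)^2\le d(y,z)\le\frac{(y-z)^2}{z(1-z)},\qquad d(y,z)\ge y\log\frac1z-\log2.$$

**Proof of Theorem 1(b):** *The term $N$.* This step is the classical argument of Auer et al. (2002). Let $\Delta=v\rho_0/4$. As a reference law, run the policy with all means equal to $\eta-\Delta$, and choose $j$ with $\mathbb ET_j\le T/N$. Raising $\mu_j$ to $\eta$ gives a feasible instance. On it, (9) yields $\mathbb ET_j/T\le1/2+\sqrt{v/32}\le3/4$. Every policy therefore satisfies
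$$\mathcal V\ge\Delta T/4=v\sqrt{NT}/16.\tag{10}$$

*The hard instances.* Fix $k$ with $D_k>0$, a set $S\subseteq\{k,\dots,N-1\}$, and $0<\Delta\le\eta$. Define
$$\mu^0_i=\begin{cases}\eta-\Delta,&i\in S,\\ \eta,&i=N,\\0,&\text{otherwise.}\end{cases}$$
For $j\in S$, obtain $\mu^j$ by raising the mean of arm $j$ to $\eta$. Write $\mathbb E_0,\mathbb E_j$ for the corresponding expectations, and let $X$ be the fraction of rounds spent outside $S$.

Under $\mu^0$, no arm has mean above $\eta$. Under $\mu^j$, we have $r^*\ge\eta r_j$, while a play earns at most $\eta r_k$ in expectation inside $S$ and at most $\eta r_N$ outside it. A policy with $\mathcal R\le\rho T$ thus satisfies
$$\mathcal V\ge\Delta T(1-\mathbb E_0X),\qquad \mathbb E_jX\le\frac{r_k-r_j+\rho/\eta}{D_k}.\tag{11}$$

*The term $H(\rho)$.* We may assume $H(\rho)>0$. We may also assume $\mathcal V\le\eta T/2$, since otherwise the claim follows from $N+H(\rho)\le N+N/\rho\le2T$. Let $k$ attain the maximum in $H(\rho)$, and take
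$$S=\{j\ge k:\ r_k-r_j\le D_k/2\},\qquad\Delta=2\mathcal V/T.$$
Then (11) gives $\mathbb E_0X\ge1/2$ and
$$\mathbb E_jX\le\frac2\eta e^{-h_\rho(k,j)}.$$
For $\rho\le D_k$, the last bound follows from $1/D_k\le2/(D_k+\rho)$. For $\rho>D_k$, its right side exceeds one. By (9), each $j\in S$ satisfies
$$\mathbb E_0[T_j]\,\frac{\Delta^2}v\ge\frac12\Big(h_\rho(k,j)-\log\frac8\eta\Big).$$
Every $j\ge k$ outside $S$ has $h_\rho(k,j)\le\log2$. Summing, and using $\sum_jT_j=T$, gives
$$H(\rho)\le N\log\frac8\eta+\frac{8\mathcal V^2}{vT}.$$
Together with (10), this yields $N+H(\rho)\le C_\eta\mathcal V^2/T$. ∎

**Proof of Theorem 1(c):** The upper bound is (a) with $\rho=\rho_0$. For the lower bound, write $\max\{\mathcal R,\mathcal V\}=y\sqrt{NT}$ and take $\rho=\max\{1,y\}\rho_0$. Comparing the potentials term by term gives
$$H(\rho_0)\le H(\rho)+N\log\max\{1,y\}\le H(\rho)+Ny^2.$$
By (b), $N+H(\rho)\le C_\eta Ny^2$. Hence $N+H(\rho_0)\le(C_\eta+1)Ny^2$. ∎

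## 4 Related Work

The model, and the use of the dual of (1) to compare its arms, come from SGJ. Optimistic LP algorithms for bandits with general constraints were developed by Agrawal and Devanur (2014). Without strict feasibility, the high-probability bounds of Bernasconi et al. (2024) give expected regret and violation $O(\sqrt{NT\log T})$. Ben Yahmed (2026) obtains worst-case $\tilde O(\sqrt T)$ bounds in a contextual model, for both forms of the violation. Theorem 1 identifies the reward values for which $\sqrt{NT\log T}$ can be improved, and by how much.

Chen, Gangrade and Saligrama (2022) prove an $O(\sqrt{NT\log T})$ bound for a per-round metric against the best single feasible arm. They also point out that arms on the constraint boundary are difficult for posterior sampling. Our hard instances lie at this boundary. Lower bounds of order $\sqrt T$ in the horizon are known for knapsacks (Sankararaman and Slivkins, 2021), for hard per-round constraints (Pacchiano et al., 2021), and for metrics without cancellation between rounds (Gangrade et al., 2024). We know of no earlier characterization in terms of the reward values, or of an exact minimax constant for this problem.

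The $O(\sqrt T)$ bound of Ferreira et al. (2018), on which SGJ draw, is Bayesian and concerns a packing problem. In our model, averaging signed regret over a prior lets a surplus on one instance offset a loss on another. A bound of that kind would therefore not control $\mathcal M_T$.

Several of our tools are borrowed. The index is that of Audibert and Bubeck (2009), and Appendix A follows the peeling argument in Lattimore and Szepesvári (2020, Chapter 9). Linear sequential tests go back to Wald (1945), and Bubeck et al. (2013) compare arms with a known target mean. Shifting a constraint to exchange regret for violation appears in Mahdavi et al. (2012). The likelihood-ratio argument in Appendix B is that of Lai and Robbins (1985). The new ingredient is the choice of test confidence through anchors, justified by (4) and (8).

## 5 Examples

The table evaluates Theorems 1 and 3, up to factors depending on $\eta$. Write $\ell=\log(2T/N)$.

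| Reward values | $\mathcal M_T$ | $\widetilde{\mathcal M}_T$ |
|---|---|---|
| All equal | $\sqrt{NT}$ | $\sqrt{NT}$ |
| $r_j=(N-j+1)/N$ | $\sqrt{T(N+\log T)}$ | $\sqrt{NT\ell}$ |
| $r_j=2^{1-j}$ | $\sqrt{T(N+\log T)}$ | $\sqrt{NT\ell}$ |
| $r_j=1-2^{j-N-1}$, with $T\ge N4^N$ | $\sqrt{T(N^2+\log T)}$ | $\sqrt{NT\ell}$ |
| $m$ values $1$ and the rest $1/2$, with $1\le m<N$ | $\sqrt{T(N+m\ell)}$ | $\sqrt{NT\ell}$ |

In the first row, $H=0$. In the other rows, $D_1\ge1/4$, so the largest diagonal term $h_{\rho_0}(k,k)$ has order $\ell$. Note that $N+\ell\asymp N+\log T$.

In the second row, the off-diagonal terms sum to at most $\sum_{i=1}^n\log(n/i)\le n$, where $n=N-k$. In the third row, each is at most $\log2$. In the fourth row, $h_{\rho_0}(k,j)\le(N+1-j)\log2$ for $j>k$, and $h_{\rho_0}(1,j)\ge(N-1-j)\log2$. In the last row, $H(\rho_0)=m\log(1+1/(2\rho_0))$.

With evenly spaced values and $N\ge\log T$, the constrained problem thus has the same rate as an unconstrained bandit. For evenly spaced values and any $N$, the ratio $\widetilde{\mathcal M}_T/\mathcal M_T$ has order $\sqrt{\min\{N,\ell\}}$. The third and fourth rows are mirror images up to scaling. They show that clustering near the largest value is costly, whereas clustering near the smallest is not.

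## 6 Conclusions and Further Work

We have determined how far uniform regret and violation guarantees can be improved in the model of SGJ. The rate is set by a logarithmic potential of the known reward values, and the leading constant by their ties. Under the pathwise metric, where a surplus on one run cannot offset a loss on another, the rate depends on the values only through their range.

Our policies use the horizon, and we have not optimized the dependence on $\eta$ in Theorems 1 and 3. The exact constant for $\widetilde{\mathcal M}_T$ remains open. So does the question of whether a Thompson sampling variant can attain Theorem 1 while playing suboptimal arms only logarithmically often.

## References

Agrawal, S. and Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

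Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.

Ben Yahmed, A. (2026). Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.

Bernasconi, M., Castiglioni, M., Celli, A. and Fusco, F. (2024). Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.

Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.

Chen, T., Gangrade, A. and Saligrama, V. (2022). Strategies for safe multi-armed bandits with logarithmic regret and risk. arXiv:2204.00706.

Ferreira, K., Simchi-Levi, D. and Wang, H. (2018). Online network revenue management using Thompson sampling. *Operations Research*, 66.

Gangrade, A., Chen, T. and Saligrama, V. (2024). Safe linear bandits over unknown polytopes. arXiv:2209.13694.

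Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Mahdavi, M., Jin, R. and Yang, T. (2012). Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 13.

Pacchiano, A., Ghavamzadeh, M., Bartlett, P. and Jiang, H. (2021). Stochastic bandits with linear constraints. arXiv:2006.10185.

Sankararaman, K. A. and Slivkins, A. (2021). Bandits with knapsacks beyond the worst case. arXiv:2002.00253.

Saxena, V., Gonzalez, J. E. and Jaldén, J. (2020). Thompson sampling for linearly constrained bandits. *AISTATS*. arXiv:2004.09258.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16.

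## Appendix A

We prove Lemma 2. Put $\alpha=e^{-\Lambda}N/T$. If $\mu_i-U_i(n)>z$ for some $2^q\le n<2^{q+1}$, then
$$n(\mu_i-\hat\mu_i(n))>\sqrt{2^q\log_+\frac1{2^{q+1}\alpha}}+2^qz.$$
Hoeffding's maximal inequality bounds the probability that such an $n$ exists by $2^{q+1}\alpha e^{-2^qz^2}$. Therefore
$$\Pr(Z_i>z)\le\sum_{q\ge0}2^{q+1}\alpha e^{-2^qz^2}\le4\alpha\int_0^\infty e^{-yz^2}dy=\frac{4\alpha}{z^2}.$$
A union bound gives the first claim. Integrating $\min\{1,8\alpha/z^2\}$ gives $2\sqrt{8\alpha}\le6\rho_0$, which is the second.

By conditioning, $\mathbb EG$ equals the expected sum of $[u_{i(t),t}-\mu_{i(t)}]_+$ over LP rounds. The first plays of the arms contribute at most $N\le\sqrt{NT}$. For $n\ge1$,
$$[U_i(n)-\mu_i]_+\le\rho_0+[\hat\mu_i(n)-\mu_i-\rho_0]_++\sqrt{\frac\Lambda n}+\sqrt{\frac1n\log_+\frac T{Nn}}.$$
Each pair $(i,n)$ is used at most once, and at most $T$ pairs are used. The four terms contribute as follows.

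- The first contributes at most $\sqrt{NT}$.
- The second contributes at most $N\int_{\rho_0}^\infty\sum_{n\ge1}e^{-2nz^2}dz\le N/(2\rho_0)=\sqrt{NT}/2$ in expectation.
- The third contributes at most $2\sqrt{\Lambda NT}$, by the Cauchy–Schwarz inequality.
- The fourth contributes at most $\sqrt{NT}\int_0^1\sqrt{y^{-1}\log(1/y)}\,dy=\sqrt{2\pi NT}$.

Since $5/2+\sqrt{2\pi}<6$, the last claim follows. ∎

## Appendix B

We prove Theorem 2. Asymptotic notation here may depend on $N$, $r$, $\eta$ and $\beta$, but is uniform in the instance and the policy. Let $\rho=\rho(T)$ be such that $L=\log(1/\rho)$ has order $\log T$, and put $B=\sqrt{2vmLT}$. We show two statements:

1. Some policy has $\mathcal R\le\rho T+(1+o(1))B$ and $\mathcal V\le(1+o(1))B$.
2. Every policy with $\mathcal R\le\rho T$ has $\mathcal V\ge(1-o(1))B$.

The formula for $\mathcal M_T$ follows by taking $\rho=T^{-1/2}$ in the first and $\rho=T^{-1/2}\log T$ in the second. The trade-off follows by taking $\rho=T^{\beta-1}/2$ and $\rho=T^{\beta-1}$, respectively.

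**Upper bound:** Run ScreenLP with $\Lambda=0$ and $\epsilon=12\rho_0$, so that $a\to\eta$. Let
$$n^\circ=\lceil T/\log T\rceil,\qquad\kappa=\log\big(\lceil\log T\rceil/\rho\big)=(1+o(1))L.$$
Each arm is tested at most once. Call an arm *persistent* once its test has lasted $n^\circ$ rounds. If a persistent arm of strictly larger value exists when the test of arm $j$ starts, use the linear test with parameters $(\epsilon,2\log\log T)$. Otherwise, use the *strict test*
$$\phi(n)=\sqrt{2a(1-a)(n+n^\circ)\kappa}+\kappa.$$

We bound $Q$ by Lemma 4(i). The linear tests together contribute $O(\sqrt T\log\log T)$. Since $n^\circ\kappa=O(T)$, a strict test of length $\tau$ has
$$\phi(\tau)+1\le\sqrt{2a(1-a)\kappa\tau}+O(\sqrt T),$$
and this is $O(\sqrt T)$ unless the arm is persistent.

All persistent arms that receive a strict test have the same value, because a lower-valued one would have received the linear test. This value exceeds $r_N$, so there are at most $m$ such arms. Their test lengths sum to at most $T$. The Cauchy–Schwarz inequality now gives
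$$Q\le\sqrt{2a(1-a)\kappa mT}+O(\sqrt T\log\log T)=(1+o(1))B.$$

It remains to verify (6). By monotone coupling, a strict test of the pivot is most likely to dismiss it when $\mu_p=a$. In that case, Bernstein's maximal inequality gives, for each integer $q\ge1$,
$$\Pr\Big(\max_{n\le qn^\circ}Y_n\ge\sqrt{2a(1-a)qn^\circ\kappa}+\kappa\Big)\le e^{-\kappa}.$$
A dismissal at step $n$ implies this event with $q=\lceil n/n^\circ\rceil\le\lceil\log T\rceil$. Strict tests therefore contribute at most $\rho$ to $aD_p\Pr(E)$.

Let $A$ be the event that the pivot receives a linear test, and suppose that $\Pr(A)>0$. Put
$$\Gamma=\min\{[a-\mu_i]_+:r_i>r_p\},$$
and let $\gamma$ be the smallest positive difference between reward values. On $A$, some arm with $r_i>r_p$ is persistent, so $n^\circ\Gamma\Pr(A)\le Q$. By (4), $aD_p\le a\le(1+\lambda)(\Gamma+g)/\gamma$. By Lemma 4(ii), linear tests contribute at most
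$$\frac{(1+\lambda)(\Gamma+g)}\gamma\cdot\frac{\Pr(A)}{\log^2T}\cdot\frac\epsilon{\epsilon+g}\le\frac{1+\lambda}{\gamma\log^2T}\Big(\frac Q{n^\circ}+\epsilon\Big)$$
to $aD_p\Pr(E)$. Since $Q/n^\circ=O(\epsilon\log^{3/2}T)$, this is at most $(1+\lambda)\epsilon/2$ for large $T$. Lemma 3 proves the first statement.

**Lower bound:** Fix $\zeta\in(0,1)$. Let $S$ consist of $m$ arms with a common value above $r_N$, and let $k=\min S$. Use the instances of Section 3.5 with
$$\Delta=(1-\zeta)\sqrt{2vmL/T}.$$
The events $A_j=\{X\ge\zeta,\ T_j\le T/m\}$, for $j\in S$, cover $\{X\ge\zeta\}$. By (11) and Markov's inequality, $\Pr_j(A_j)\le\rho/(\zeta\eta D_k)$.

Let $\Xi_n$ be the log-likelihood ratio of $\mathrm{Bern}(\eta-\Delta)$ to $\mathrm{Bern}(\eta)$ for the first $n$ outcomes of arm $j$. Under $\mu^0$, its increments have mean $(1+o(1))\Delta^2/(2v)$ and variance $O(\Delta^2)$. For $n\le T/m$, its mean is thus at most $(1+o(1))(1-\zeta)^2L$, and its variance is $O(L)$. Kolmogorov's inequality gives
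$$\Pr\nolimits_0\Big(\max_{n\le T/m}\Xi_n>(1-\zeta)L\Big)=o(1).$$
The likelihood ratio of the whole history is $\exp(\Xi_{T_j})$. Hence
$$\Pr\nolimits_0(A_j)\le e^{(1-\zeta)L}\Pr\nolimits_j(A_j)+o(1)\le\frac{\rho^\zeta}{\zeta\eta D_k}+o(1)=o(1).$$
It follows that $\mathbb E_0X\le\zeta+o(1)$, and (11) gives $\mathcal V\ge((1-\zeta)^2-o(1))B$. As $\zeta$ is arbitrary, the second statement follows. ∎

**The assumptions of SGJ:** The lower bound uses the policy's guarantees only through (11). Fix $T$ so large that $r_k(\eta-\Delta)>r_N\eta$. For small $\theta>0$, replace $\mu_N$ by $\eta+\theta$ in all the instances. In $\mu^j$, also replace the mean of arm $j$ by $\eta-\theta^2$.

Arm $N$ is now strictly feasible, is the only feasible arm, and does not maximize the expected reward. Optimal solutions mix it with arms that maximize
$$\frac{r_i\mu_i-r_N\mu_N}{\mu_N-\mu_i}.$$
Any maximizer has $r_i>r_N$, so its ratio is strictly increasing in $\mu_i$. Raising the mean of one maximizer by $\theta^3$ therefore makes the solution unique.

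These instances satisfy all the assumptions of SGJ. As $\theta\to0$ with $T$ fixed, the expected play counts converge, and $\liminf r^*\ge\eta r_j$ for the perturbed $\mu^j$. Thus (11), and with it Theorem 2, also holds on their class.

## Appendix C

We prove Theorem 3. Put $\omega=D_1/\rho_0$.

**Upper bound:** Run ScreenLP with screening disabled, $\epsilon=3\rho_0$ and $\Lambda=\log(1+\omega)$. Let $x^*$ solve (1) with at most two supporting arms. In this appendix, let $Z$ be the maximum of $Z_i$ over that support, and let $p$ be a supporting arm with the largest mean.

If $Z\le\epsilon$, then $x^*$ is feasible in step 2, and $W_t\ge r^*-Z$. In every case, (2) and $r^*\le r_1\mu_p$ give $W_t\ge r^*-D_1-Z$. By (5),
$$[R_T]_+\le TZ+TD_1\mathbf 1_{Z>\epsilon}+G,\qquad[V_T]_+\le T(\epsilon+Z)+G.$$
Lemma 2 gives $TD_1\Pr(Z>\epsilon)\le TD_1/(1+\omega)\le\sqrt{NT}$. Both expectations are therefore at most
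$$\big(15+2\sqrt{\log(1+\omega)}\big)\sqrt{NT}.$$

**Lower bound:** Suppose a policy has worst-case pathwise value $y\sqrt{NT}$. By (10), $y\ge v/16$. We must show that $\log(2+\omega)\le C_\eta y^2$. Put $\Delta=24y\rho_0$. If $\Delta>vD_1/2$, then $\omega<48y/v$, and the claim follows. Assume from now on that $\Delta\le vD_1/2$.

Let $\mu^0$ give mean $\eta$ to arm $N$ and mean $\eta-\Delta$ to all other arms. Choose $j<N$ with $\mathbb E_0T_j\le2T/N$, and obtain $\mu^j$ by raising its mean to $\eta+\Delta$. Define
$$w=\frac1T\sum_t(1-x_{N,t}),\qquad A=\{w\le1/12\}.$$
Under $\mu^0$ we have $V_T=T\Delta w$. Hence $\mathbb E_0w\le1/24$ and $\Pr_0(A)\ge1/2$.

Under $\mu^j$, the equal mixture of arms $1$ and $j$ is feasible; for $j=1$, this means arm $1$ alone. It follows that
$$r^*\ge\eta r_N+D_1(\eta-\Delta)/2\ge\eta r_N+\eta D_1/4.$$
Arm $N$ earns $\eta r_N$ in expectation, and every other arm earns at most $r_1(\eta+\Delta)\le\eta r_N+\frac32\eta D_1$. Thus $R_T\ge\eta D_1T/8$ on $A$, which gives $\Pr_j(A)\le8y/(\eta\omega)$.

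Finally, $d(\eta-\Delta,\eta+\Delta)\le8\Delta^2/v$. Applying (9) to $\mathbf 1_A$ yields
$$\frac{16\cdot24^2}{v}\,y^2\ge\frac12\log\frac{\eta\omega}{8y}-\log2.$$
Since $y\ge v/16$ and $\log y\le y^2$, this implies $\log(2+\omega)\le C_\eta y^2$. ∎
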